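# Making Subset Estimators Exact at the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concentration algorithms return the sample mean and covariance matrix of $m$ cases selected from $n$, and the selection invalidates normal theory. We give a randomized correction for any selection rule in dimension $p<m<n$. For multivariate normal data, the corrected estimator has exactly the distribution of the classical estimator from $m$ unselected cases. The correction preserves high breakdown, calls the rule at most three times on average, and inflates the dispersion matrix by at most a factor $K$ on every data set.

For half sets with $p=o(n)$, $K=63$ works for large $n$. For translation invariant rules that resist $n-m<n/2$ outliers, no correction can beat $16-o(1)$. When a fraction $\delta$ is trimmed, the two large sample bounds are both $1+(2+o(1))\delta\log(1/\delta)$ as $\delta\to0$.

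For a small contamination fraction $\epsilon$, and $n$ at least $(p/\epsilon)^2$ times logarithmic factors, we obtain an exact estimator with $m=(1-2\epsilon)n$ in expected polynomial time. Its location and dispersion errors are $O(\epsilon\sqrt{\log(1/\epsilon)})$ and $O(\epsilon\log(1/\epsilon))$. No exact estimator with this $m$ has errors of smaller order.

**KEY WORDS:** concentration algorithm, maximum bias, outliers, selection effect, Wishart distribution.

## 1 INTRODUCTION

In the *multivariate normal (MVN) model*, the rows $x_1^T,\dots,x_n^T$ of the $n\times p$ data matrix $X$ are iid $N_p(\mu,\Sigma)$, where $\mu$ and the positive definite matrix $\Sigma$ are unknown. Fix an integer $m$ with $p<m<n$, and write

$$d=n-m,\qquad \delta=d/n,\qquad \gamma=m/n,\qquad N=\binom nm .$$

For a set $J$ of $m$ case numbers, let $(\bar x_J,S_J)$ be the sample mean and sample covariance matrix of those cases. A *rule* is a Borel function $J(X)$ that selects such a set, and $(\bar x_{J(X)},S_{J(X)})$ is its *subset estimator*. If a rule uses random numbers, they are drawn once and then held fixed. The notation $A\preceq B$ means that $B-A$ is positive semidefinite.

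An estimator $(T,C)$ *resists $k$ outliers* if, whenever $n-k$ cases are fixed in general position, $\|T\|$, $\lambda_{\max}(C)$ and $1/\lambda_{\min}(C)$ stay bounded as the other $k$ cases vary. A possibly randomized estimator is *$m$-exact* if, under every MVN model, $T$ and $C$ are independent and

$$T\sim N_p(\mu,\Sigma/m),\qquad (m-1)C\sim \text{Wishart}_p(m-1,\Sigma). \tag{1.1}$$

Subset estimators include the minimum covariance determinant (MCD) estimator of Rousseeuw (1984) and the attractors of concentration algorithms (Rousseeuw and Van Driessen 1999). Olive and Hawkins (2005) propose adding two starts to such algorithms: the classical estimator and the median ball start of Olive (2004). Their aim is an estimator that is fast, high breakdown and $\sqrt n$ consistent, for use in procedures such as Hotelling's test and canonical correlation analysis. Those procedures rest on (1.1). We ask whether a fast algorithm can be improved all the way from consistency to (1.1), and how much it must be changed.

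The usual treatment of selection is approximate. Hardin and Rocke (2005) fit a Wishart law to the MCD, Willems, Pison, Rousseeuw and Van Aelst (2002) approximate the law of a robust Hotelling statistic, and Cerioli, Perrotta and Torti (2026) study finite sample calibration factors. Chen and Bien (2020) obtain exact regression tests by conditioning on the selection event, which must have a tractable form.

The closest exact constructions that we know in the literature come from other problems. For exponential data, Epstein and Sobel (1953) show that the total time on test at the $m$th failure has the law of a sum of $m$ unselected cases. In differentially private sampling, Zare Moayedi, Yassaee and Ebrahimi (2026) restore an exact normal law by adding a correction branch, conditionally on the sample mean and scatter. That branch may use these nonrobust statistics, and it is taken with a probability that does not depend on the data.

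Our correction also fills in a residual conditional law, but only on data sets where the classical estimator is close to the subset estimator. In this respect it is a cross checking estimator (He and Wang 1996). It needs no knowledge of the rule's criterion or selection probabilities.

Section 2 gives two lower bounds for exact estimators. Section 3 gives the correction. Section 4 applies it to the Olive and Hawkins algorithms, and to a filtering rule for which the bias has the best possible order. Section 5 discusses uses and limitations.

## 2 LIMITS ON EXACT ESTIMATORS

**Remark 1.** The proofs use four published results.

a) Anderson (2003, Section 13.2): Let $A_1,A_2$ be independent Wishart matrices with the same $\Sigma$ and with $m-1\ge p$ and $d\geq 1$ degrees of freedom. Put $s=\min(p,d)$. Then $p-s$ eigenvalues of $(A_1+A_2)^{-1}A_1$ equal one. The other $s$, in random order, have density

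$$f(g)\propto\prod_{i=1}^s g_i^{(m-p-2)/2}(1-g_i)^{(|d-p|-1)/2}\prod_{i<j}|g_i-g_j|,\qquad g\in(0,1)^s. \tag{2.1}$$

b) Rousseeuw and Van Driessen (1999): If $S_J$ is nonsingular, then replacing $J$ by the $m$ cases with the smallest Mahalanobis distances from $(\bar x_J,S_J)$ does not increase $\det S_J$.

c) Davidson and Szarek (2001, Theorem II.13): If $l\ge p$, the singular values of an $l\times p$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.

d) Diakonikolas et al. (2019): There are absolute constants $c,\epsilon_0>0$ and a polynomial time algorithm with the following property. Suppose that $\epsilon\le\epsilon_0$, that $n\ge c(p/\epsilon)^2\log^c(p/\epsilon)$, and that an adversary replaces at most $\epsilon n$ cases of a sample from $N_p(0,\Sigma)$. Given $\epsilon$, the algorithm returns $\hat\Sigma$ such that $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|_F\le c\epsilon\log(1/\epsilon)$ with probability at least $0.99$.

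The first bound shows that an exact estimator must sometimes be larger than a resistant subset estimator by a definite factor, whatever criterion selected the subset.

**Theorem 1 (Proof in the appendix).** Let $m>n/2$. Suppose that the rule is translation invariant and that its subset estimator resists $d$ outliers. If $(T,C)$ is $m$-exact and $C\preceq KS_{J(X)}$ almost surely under every MVN model, then

$$K\ge N^{2/(m-1)}.$$

If $\delta$ has a limit in $(0,1)$, again denoted by $\delta$, this bound tends to $e^{2H/\gamma}$, where

$$H=-\gamma\log\gamma-\delta\log\delta .$$

For half sets the limit is 16.

The second bound applies to every exact estimator, whether or not it comes from a rule.

**Theorem 2 (Proof in the appendix).** Fix $p$ and $0<\epsilon\le\delta\le1/2$. Let $m/n\to1-\delta$, and let $z$ be the upper $\delta$ quantile of $N(0,1)$. Let $F$ be the mixture that gives weight $1-\epsilon$ to $N_p(0,I_p)$, and weight $\epsilon$ to the same law conditioned on its first coordinate exceeding $z$. If the cases are iid from $F$, then every sequence of $m$-exact estimators satisfies

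$$T_1>\epsilon(z-2)\quad\text{and}\quad C_{11}>(1+\epsilon z^2)(1-7\epsilon)$$

with probability tending to one.

Since $z^2\sim2\log(1/\delta)$ as $\delta\to0$, the two biases have orders at least $\epsilon\sqrt{\log(1/\delta)}$ and $\epsilon\log(1/\delta)$. Without exactness, order $\epsilon$ is attainable (Chen, Gao and Ren 2018).

The same logarithms occur in the infinitesimal tradeoff between efficiency and gross error sensitivity (Hampel, Ronchetti, Rousseeuw and Stahel 1986). Theorem 2 holds at fixed $\epsilon$ and assumes neither smoothness nor equivariance. Its proof uses the change of measure argument of Bahadur (1960). For the link between tail probabilities and breakdown that underlies Theorem 1, see He, Jurečková, Koenker and Portnoy (1990).

## 3 CORRECTING SUBSET ESTIMATORS

Selection among $N$ subsets can multiply the density of the estimator by at most $N$. If the selected covariance matrix is unusually small in some directions, then enlarging it in those directions moves it to a region where the density is larger by a factor exceeding $N$. The enlarged outputs therefore fit under the target law. The rest of that law can be filled in by rejection sampling, and running the rule on one simulated data set decides each rejection.

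**Standardized data.** Let $A=\sum_i(x_i-\bar x)(x_i-\bar x)^T$. If $A$ is singular, return the subset estimator. Otherwise put

$$R=A^{1/2},\qquad Q=(X-\mathbf 1\bar x^T)R^{-1}.$$

Then $Q^TQ=I_p$ and $\mathbf 1^TQ=0$. Under the MVN model, $Q$ is independent of $(\bar x,A)$ and has the uniform law $\pi$ on such matrices. A draw from $\pi$ is obtained by standardizing a simulated normal sample.

Let $\Pi_J$ be the orthogonal projection onto the space $E_J$ of vectors in $\mathbb R^n$ that vanish off $J$ and sum to zero. The *summary* of $(Q,J)$ is $(t,G)$, where $t$ is the mean of the rows of $Q$ in $J$ and $G=Q^T\Pi_JQ$. To *report* a summary is to return

$$T=\bar x+Rt,\qquad C=RGR/(m-1). \tag{3.1}$$

Reporting the summary of the observed $(Q,J)$ gives $(\bar x_J,S_J)$. We have $0\preceq G\preceq I_p$, and $I_p-G$ has rank at most $s=\min(p,d)$. Call the $s$ smallest eigenvalues $g_1,\dots,g_s$ of $G$ the *roots*.

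**Rescaling roots.** Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $G$, with $v_i$ belonging to $g_i$ for $i\le s$. Let $B\subset\{1,\dots,s\}$ and $L>0$ satisfy $g_i<1$ and $Lg_i<1$ for $i\in B$. Define $Q'$ by $Q'v_i=Qv_i$ for $i\notin B$, and

$$Q'v_i=\sqrt L\,\Pi_JQv_i+\sqrt{\frac{1-Lg_i}{1-g_i}}\,(I_n-\Pi_J)Qv_i,\qquad i\in B. \tag{3.2}$$

Then $Q'^TQ'=I_p$ and $\mathbf 1^TQ'=0$. The eigenvectors of $G$ are unchanged, and the roots indexed by $B$ are multiplied by $L$.

**Tuning constants.** Choose $1<L_0<L_1<K$ such that

$$L_0^{\,m-p}\left(\frac{K-L_1}{K-1}\right)^{d+p}\ \ge\ 4N^2\left(\frac{8e(L_1-1)}{L_1-L_0}\right)^{2p}. \tag{3.3}$$

Proposition 5 gives explicit choices. For $1\le r\le s$, put $q=r(s-r)$. Let $\mathcal L_r$ consist of $q+1$ equally spaced points from $L_0$ to $L_1$, with $\mathcal L_r=\{L_0\}$ if $q=0$.

**Step 1.** Compute $J=J(X)$ and the roots of $(Q,J)$. Let $B=\{i:g_i<1/K\}$ and $r=|B|$. If $r=0$, go to Step 2. Otherwise let $L$ be the smallest point of $\mathcal L_r$ that maximizes the absolute value of

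$$P(L)=\prod_{i\in B}\ \prod_{j\le s,\ j\notin B}(g_j-Lg_i).$$

Multiply the roots in $B$ by $L$, report the summary of $(Q',J)$, and stop.

**Step 2.** Repeat the following trial with fresh random numbers until one is accepted.

a) Independently draw $Q^*\sim\pi$, a uniform $m$-set $J^*$, a uniform subset $B$ of $\{1,\dots,s\}$, and $U$ uniform on $(0,1)$. If $B$ is empty, accept. Otherwise put $r=|B|$ and draw $L$ uniformly from $\mathcal L_r$.

b) Let $g^*$ be the roots of $(Q^*,J^*)$. Divide those in $B$ by $L$, obtaining $Q^\circ$ with roots $g^\circ$. Run the rule on $X^\circ=\mathbf 1\bar x^T+Q^\circ R$.

c) Say that the trial *matches* if $J(X^\circ)=J^*$ and Step 1, applied to $X^\circ$, would multiply exactly the divided roots by this same $L$. Reject if the trial matches and

$$U\le\rho:=N\,2^s(q+1)\,\frac{f(g^\circ)}{L^rf(g^*)}. \tag{3.4}$$

Otherwise accept.

Report the summary of the accepted $(Q^*,J^*)$.

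The ratio (3.4) has the form used for reversible jumps by Green (1995). The use of simulated data to avoid an intractable integral resembles the exchange algorithm of Murray, Ghahramani and MacKay (2006). Here no Markov chain is run, because of the following bound.

**Lemma 3 (Proof in the appendix).** If (3.3) holds, then $\rho\le1/2$ in every matching trial.

**Theorem 4 (Proof in the appendix).** Suppose that $p<m<n$ and that (3.3) holds. For every rule, the corrected estimator $(T,C)$ has the following properties.

i) It is $m$-exact.

ii) There is a random variable $\kappa$, depending only on the random numbers of Step 2, with $0<\kappa\le1/K$ almost surely and $P(\kappa=1/K)\ge1-1/N$, such that on every data set

$$\kappa S_J\preceq C\preceq KS_J,\qquad (T-\bar x_J)(T-\bar x_J)^T\preceq4\delta K(1-\kappa)S_J, \tag{3.5}$$

where $J=J(X)$. Hence if the subset estimator resists $k$ outliers, so does $(T,C)$ for almost every value of the random numbers, even if the outliers depend on those numbers.

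iii) On every data set, the expected cost is at most three calls to the rule and $O(np^2+p^4)$ further real arithmetic operations. A symmetric eigendecomposition is counted as $O(p^3)$.

iv) If the rule is invariant under a nonsingular affine map, then $(T,C)$ is equivariant in distribution under that map.

**Proposition 5 (Proof in the appendix).**

i) Define $x>0$ by $(1+x)^{m-p}=N^22^{d+14p}$. Then $L_0=1+x$, $L_1=1+2x$ and $K=1+4x$ satisfy (3.3). If $m-p\ge n/4$, then
$$K\le1+c\,[\delta\log(e/\delta)+p/n]$$
for an absolute constant $c$.

ii) Suppose that $p/n\to0$ and $m/n\to\gamma=1-\delta\in(0,1)$. Let $K_\delta$ be the solution greater than $1/\gamma$ of
$$\log K-\delta\log(K-1)=3H.$$
For each $K>K_\delta$ there are fixed $L_0,L_1$ that satisfy (3.3) for all large $n$. Moreover $K_\delta<e^{3H/\gamma}$. As $\delta\to0$, both $K_\delta$ and the lower bound $e^{2H/\gamma}$ equal $1+(2+o(1))\delta\log(1/\delta)$.

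Thus for the rules covered by Theorem 1, the limiting inflation is optimal to first order under light trimming. At every trimming fraction up to one half, its logarithm is within a factor $3/2$ of the optimum. Some rounded values follow.

| Trimmed fraction $\delta$ | 0.5 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|
| Lower bound $e^{2H/\gamma}$ | 16 | 4.5 | 2.1 | 1.12 |
| Upper bound $K_\delta$ | 63 | 9.1 | 2.8 | 1.16 |

## 4 EXAMPLES

First consider the rules in Theorems 8ii and 9 of Olive and Hawkins (2005), with coverage $m$. The median ball algorithm (MBA) has two starts: all $n$ cases, and the $m$ cases nearest the coordinatewise median. Their hybrid concentration algorithm for the MCD (CMCD) adds a fixed number of elemental starts. Each start receives a fixed positive number of concentration steps, and the rule returns the final subset with the smallest determinant. We break ties by case number, drop singular elemental or full sample starts, and stop iterating at a singular $m$-set.

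**Corollary 6 (Proof in the appendix).**

i) Let $n\ge p+3$ and $m=\lceil(n+p+1)/2\rceil$. The corrected MBA and CMCD estimators are $m$-exact, resist $\lfloor(n-p-1)/2\rfloor$ outliers, and have expected cost $O(np^2+p^4)$.

ii) Fix $p$ and tuning constants as in Proposition 5ii. Suppose that the cases are iid with mean $\mu$, nonsingular covariance matrix $\Sigma$ and finite fourth moments. Suppose also that the subset estimator of some rule is $\sqrt n$ consistent for $(\mu,a\Sigma)$, where $a>0$ and $\gamma a\ne1/K$. Then the corrected estimator is $\sqrt n$ consistent for $(\mu,\Sigma)$ if $\gamma a>1/K$, and for $(\mu,L_0a\Sigma)$ if $\gamma a<1/K$.

High breakdown does not imply small bias, so our second example starts from a rule with a bias guarantee. It is a version of the randomized filter of Diakonikolas and Kane (2023, Chapter 2).

Let $k=\epsilon n$ be a positive integer and let $m=n-2k$. Compute $\hat\Sigma$ by applying Remark 1d, with contamination level $3\epsilon$, to the differences $(x_{2i}-x_{2i-1})/\sqrt2$. Use $I_p$ if that algorithm exceeds its time bound or fails to return a positive definite matrix. Starting with all cases, repeat the following $2k$ times.

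a) Find $v$ maximizing $v^TA_Jv/v^T\hat\Sigma v$, where $A_J=\sum_{i\in J}(x_i-\bar x_J)(x_i-\bar x_J)^T$ for the current set $J$.

b) Give each case in $J$ the score $[v^T(x_i-\bar x_J)]^2$. Delete one of the $k$ highest scoring cases, with probability proportional to its score. If all scores vanish, delete the first case.

**Theorem 7 (Proof in the appendix).** There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge c(p/\epsilon)^2\log^c(p/\epsilon)$. Correct the filtering rule using the constants of Proposition 5i. The resulting estimator is $(n-2k)$-exact and has polynomial expected cost. Suppose that an adversary, who sees the data but not the algorithm's random numbers, replaces at most $k$ cases of an MVN sample. Then with probability at least $0.9$,

$$\|\Sigma^{-1/2}(T-\mu)\|\le c\epsilon\sqrt{\log(1/\epsilon)},\qquad \|\Sigma^{-1/2}C\Sigma^{-1/2}-I_p\|_{\rm op}\le c\epsilon\log(1/\epsilon).$$

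Neither order can be improved by an $(n-2k)$-exact estimator, regardless of computing time. To see this, apply Theorem 2 with $\delta=2\epsilon$ and mixture weight $\epsilon/2$. That mixture replaces at most $k$ cases with probability tending to one.

## 5 APPLICATIONS AND CONCLUSIONS

Any normal theory procedure based on a sample mean and covariance matrix can be applied to $(T,C)$ with sample size $m$, and it keeps its exact distribution under the MVN model. *Hotelling's test:*

$$\frac{m(m-p)}{p(m-1)}\,(T-\mu)^TC^{-1}(T-\mu)\sim F_{p,m-p}.$$

*Principal components and canonical correlations:* both the null and the nonnull distributions are the classical ones. These statements hold for the corrected MBA estimator even though the MBA rule is not affine invariant.

*Multiple linear regression:* Let the last coordinate be the response, and let $J$ contain the $m$ cases with the smallest squared residuals from any fit with an intercept. Correct this rule and compute the least squares fit from $(T,C)$. If the predictors and response are jointly normal, the usual $t$ and $F$ tests are exact.

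The regression fit also keeps a bounded criterion value. Let $b_0$ and $b$ be the old and new slopes, and put $w_0=(-b_0^T,1)^T$ and $w=(-b^T,1)^T$. By (3.5),

$$\kappa\, w^TS_Jw\le w^TCw\le w_0^TCw_0\le K\,w_0^TS_Jw_0 .$$

The new residual sum of squares over $J$ is $(m-1)w^TS_Jw+m[w^T(T-\bar x_J)]^2$, which is at most $(1+8K)(m-1)w^TS_Jw$. Hence the least trimmed squares criterion grows by at most the factor $(1+8K)K/\kappa$, and it stays bounded under contamination whenever the original criterion does.

The correction has limitations. It is randomized, its efficiency at the MVN model is $m/n$, and exactness is claimed only at that model. The inflation for half sets is large, although Theorem 1 shows that a large factor is unavoidable. We have not determined the best limiting factor for half sets, which lies between 16 and 63.

## APPENDIX: MATHEMATICAL PROOFS

**Proof of Theorem 1.** Take $\mu=0$ and $\Sigma={\rm diag}(\sigma^2,1,\dots,1)$, and let $\sigma\to\infty$ with $n$ fixed. For a fixed $m$-set $J$, put $V_J=(m-1)(S_J)_{11}\sim\sigma^2\chi^2_{m-1}$. We first show that

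$$P(J(X)=J\mid V_J\le1)\to1. \tag{A.1}$$

By translation invariance, we may subtract $\bar x_J$ from every case. Condition on $V_J\le1$. The first coordinates of the centered cases in $J$ then have density proportional to $\exp(-\|y\|^2/2\sigma^2)$ on the unit ball of $E_J$. For $\sigma\ge1$ this is at most $e^{1/2}$ times the uniform density. Their other coordinates are independent of the first and have a law that does not involve $\sigma$. The vectors $x_i-\bar x_J$ for $i\notin J$ are independent of the centered cases in $J$, and their norms tend to infinity in probability.

Fix the centered cases in $J$, which are almost surely in general position. Then $\lambda_{\max}(S_{J(X)})$ is bounded by assumption. Since $m>n/2$, any other $m$-set $J'$ contains some $i\in J$ and some $j\notin J$, and

$$\lambda_{\max}(S_{J'})\ge\|x_i-x_j\|^2/[2(m-1)].$$

So $J(X)=J$ once all the outside cases are far enough away. Dominated convergence gives (A.1).

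The events $\{J(X)=J,\ V_J\le1\}$ are disjoint, and each implies $(m-1)C_{11}\le K$ almost surely. By exactness,

$$P(\chi^2_{m-1}\le K/\sigma^2)\ge(N-o(1))\,P(\chi^2_{m-1}\le1/\sigma^2).$$

The ratio of these two probabilities tends to $K^{(m-1)/2}$. QED

**Proof of Theorem 2.** Let $D$ denote Kullback–Leibler divergence, let $P_0=N_p(0,I_p)$, and let $\gamma=1-\delta$. Write $y$ for the first coordinate of a case. The density of $F$ with respect to $P_0$ is $1-\epsilon+(\epsilon/\delta)1\{y>z\}$. Bounding $D$ by the chi-square divergence gives

$$D(F\|P_0)\le\epsilon^2\gamma/\delta=:\zeta .$$

Let $P$ be a nonsingular normal law. Let $\mathcal E_n$ be events, possibly involving the estimator's random numbers, with $\limsup F^n(\mathcal E_n)>0$. Under $F^n$, the log likelihood ratio of $F^n$ to $P^n$ is $nD(F\|P)+o_P(n)$. Intersecting $\mathcal E_n$ with the event that this ratio is at most $n[D(F\|P)+\alpha]$, and letting $\alpha\downarrow0$, gives

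$$\limsup n^{-1}\log P^n(\mathcal E_n)\ge-D(F\|P). \tag{A.2}$$

*Location.* Let $u=E_Fy\ge\epsilon z$ and $b=\epsilon(z-2)$. Suppose that $\limsup F^n(T_1\le b)>0$. Let $P$ be $P_0$ with its first mean changed to $t=(u-\gamma b)/\delta>b$. Then

$$D(F\|P)=D(F\|P_0)-tu+t^2/2\le\zeta+(t-u)^2/2 .$$

Exactness gives $P^n(T_1\le b)\le\exp[-m(t-b)^2/2]$. By (A.2),

$$2\zeta\ge\gamma(t-b)^2-(t-u)^2=\gamma(u-b)^2/\delta .$$

Hence $u-b\le\sqrt2\,\epsilon$, which contradicts $u-b\ge2\epsilon$.

*Dispersion.* With $\phi$ the standard normal density, let $v=E_Fy^2=1+\epsilon z\phi(z)/\delta\ge1+\epsilon z^2$. Let $b=(1+\epsilon z^2)(1-7\epsilon)$. We may assume that $b>0$, and then $b\le(1-7\epsilon)v$. Suppose that $\limsup F^n(C_{11}\le b)>0$. Let $P$ be $P_0$ with its first variance changed to $\sigma^2=(v-\gamma b)/\delta>v$. With $\ell(x)=(x-1-\log x)/2\geq0$,

$$D(F\|P)=D(F\|P_0)+\ell(v/\sigma^2)-\ell(v)\le\zeta+\ell(v/\sigma^2).$$

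Exactness and the Chernoff bound give $P^n(C_{11}\le b)\le\exp[-(m-1)\ell(b/\sigma^2)]$. Using (A.2) and $v=\gamma b+\delta\sigma^2$,

$$\zeta\ge\gamma\ell(b/\sigma^2)-\ell(v/\sigma^2)=\gamma\ell(b/v)+\delta\ell(\sigma^2/v)\ge\delta\ell(1+w),$$

where $w=\gamma(v-b)/(\delta v)$. Since $\ell(1+w)\ge w^2/[4(1+w)]$, we have $w^2\le a(1+w)$ with $a=4\gamma\epsilon^2/\delta^2$. Thus $w\le\sqrt a+a$, and

$$(v-b)/v\le2\epsilon/\sqrt\gamma+4\epsilon^2/\delta\le(2\sqrt2+4)\epsilon<7\epsilon .$$

This is a contradiction. QED

**Proof of Lemma 3.** Write $g=g^\circ$. In a matching trial, $g_i<1/K\le g_j$ for $i\in B$ and $j\notin B$, so $P(1)\ne0$. Also $L$ maximizes $|P|$ on $\mathcal L_r$. Put

$$\Lambda=\frac{2e(L_1-1)}{L_1-L_0}>1,\qquad \theta=\frac{K-L_1}{K-1}.$$

The polynomial $P$ has degree at most $q$. If $q\ge1$, the grid spacing is $\Delta=(L_1-L_0)/q$, and Lagrange interpolation gives

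$$|P(1)|\le|P(L)|\sum_{j=0}^q\frac{(L_1-1)^q}{\Delta^qj!(q-j)!}=|P(L)|\frac{[2(L_1-1)/\Delta]^q}{q!}\le\Lambda^q|P(L)|.$$

The last step uses $q!\ge(q/e)^q$. The resulting inequality also holds if $q=0$. By (2.1),

$$\frac{L^rf(g^*)}{f(g)}=L^{r(m-p)/2}\,L^{r(r-1)/2}\left|\frac{P(L)}{P(1)}\right|\prod_{i\in B}\left(\frac{1-Lg_i}{1-g_i}\right)^{(|d-p|-1)/2}.$$

Each fraction in the last product lies in $[\theta,1]$, and its exponent is at most $(d+p)/2$. Also $q\le rp$ and $2^s(q+1)\le2^{s+q}\le4^{rp}$. Therefore (3.3) gives

$$\rho\le N\left[\frac{(4\Lambda)^p}{L_0^{(m-p)/2}\theta^{(d+p)/2}}\right]^r\le N(2N)^{-r}\le\frac12 .\qquad\text{QED}$$

**Proof of Theorem 4.** i) Condition on $(\bar x,A)$, so that the rule is a function of $Q\sim\pi$. Let $\nu$ be the law of the summary of $(Q,J)$ for a fixed $J$. This law does not depend on $J$. By (3.1), it suffices to show that the reported summary has law $\nu$, since $(T,C)$ then has the same law as the classical estimator from the first $m$ cases.

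We first put coordinates on $\pi$. Fix $J$, and let $E_J'$ be the orthogonal complement of $E_J$ in $\mathbf 1^\perp$. It has dimension $d$. Choose orthonormal vectors $u_1,\dots,u_p\in E_J$ and $w_1,\dots,w_s\in E_J'$. For $g\in(0,1)^s$, let $Q_J(g)$ have $i$th column $\sqrt{g_i}\,u_i+\sqrt{1-g_i}\,w_i$ for $i\le s$, and $u_i$ for $i>s$.

The compact group $O(E_J)\times O(E_J')\times O(p)$ acts on standardized matrices, the first two factors on the left and the last on the right. This action preserves $\pi$ and the roots. For any $Q$, the vectors $\Pi_JQv_i$ are orthogonal with squared lengths equal to the eigenvalues of $G$. The vectors $(I_n-\Pi_J)Qv_i$ are orthogonal with the complementary squared lengths. So every $Q$ with roots $g$ is in the orbit of $Q_J(g)$.

By Remark 1a, it follows that $h\cdot Q_J(g)\sim\pi$ when $g$ has density $f$ and $h$ is independent with Haar measure. In these coordinates, (3.2) leaves $h$ fixed and multiplies the coordinates of $g$ in $B$ by $L$. Write $g^{B,L}$ for the result. The order of the roots is immaterial in Step 2, because $B$ is uniform.

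Let $M_{J,B,L}(h,g)$ be the indicator that, on the standardized data $h\cdot Q_J(g)$, the rule selects $J$ and Step 1 selects $B$ and $L$. For a bounded measurable function $\varphi$ of summaries, let $\varphi_J(h,g)$ be its value at the summary of $(h\cdot Q_J(g),J)$. Let $\nu_1$ be the subprobability law of the summary reported in Step 1. Then

$$\int\varphi\,d\nu_1=\sum_{J}\sum_{B\ne\emptyset}\sum_{L\in\mathcal L_r}\iint\varphi_J(h,g^{B,L})\,M_{J,B,L}(h,g)\,f(g)\,dg\,dh. \tag{A.3}$$

By Lemma 3, $\rho$ is a probability in a matching trial. So for one trial of Step 2, the expectation of $\varphi$ at the proposed summary, times the indicator of rejection, is

$$\sum_{J}\sum_{B\ne\emptyset}\sum_{L\in\mathcal L_r}\frac1{N2^s(q+1)}\iint\varphi_J(h,g^*)\,M_{J,B,L}(h,g^\circ)\,\rho\,f(g^*)\,dg^*\,dh .$$

Substitute (3.4) and change variables, using $dg^\circ=L^{-r}dg^*$. Every $g^\circ$ for which the indicator is one is covered, since then $Lg_i^\circ<L_1/K<1$ for $i\in B$. The result is exactly (A.3).

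Thus a proposal has law $\nu$, and its rejected part is $\nu_1$. Let $\beta$ be the total mass of $\nu_1$. Lemma 3 gives $\beta\le1/2$. Step 2 reports a summary with law $(\nu-\nu_1)/(1-\beta)$, independently of $Q$, and it is reached with probability $1-\beta$. The overall law is $\nu_1+(\nu-\nu_1)=\nu$.

ii) Apply the preceding identity to a constant rule. A match then requires $J^*$ to equal one specified set, so

$$\nu\{\lambda_{\min}(G)<1/K\}=\beta\le1/(2N). \tag{A.4}$$

Return to a general rule, and regard the random numbers for all trials as drawn in advance. Let $\tau$ be the index of the first trial with $U>1/2$. That trial would be accepted on every data set. Let $\kappa$ be the minimum of $1/K$ and all the roots $g_i^*$ of trials $1,\dots,\tau$. Then $\kappa>0$ almost surely, and $\kappa$ does not depend on the data. The event $\{\tau\ge j\}$ is independent of trial $j$, so (A.4) gives

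$$P(\kappa<1/K)\le\sum_{j\ge1}2^{-(j-1)}/(2N)=1/N.$$

Let $\mathbf 1_J$ be the indicator vector of $J$. The unit vector $e=(\mathbf 1_J-\gamma\mathbf 1)/\sqrt{m\delta}$ lies in $E_J'$, and $Q^Te=\sqrt{m/\delta}\,t$. Hence every summary satisfies

$$tt^T\preceq(\delta/m)(I_p-G). \tag{A.5}$$

Let $(t,G)$ be the observed summary and $(t',G')$ the reported one.

In Step 1, $G\preceq G'\preceq KG$. By (3.2), $t'=Wt$, where $W$ has eigenvalue $\sqrt{(1-Lg_i)/(1-g_i)}$ on $v_i$ for $i\in B$, and eigenvalue one on the other $v_i$. Since $(\sqrt{1-g}-\sqrt{1-Lg})^2\le(L-1)g$, (A.5) gives

$$(t-t')(t-t')^T\preceq(\delta/m)(I_p-W)(I_p-G)(I_p-W)\preceq(\delta/m)(K-1)G .$$

Here $K-1\le K(1-\kappa)$.

In Step 2, $I_p/K\preceq G\preceq I_p$ and $\kappa I_p\preceq G'\preceq I_p$. Hence $\kappa G\preceq G'\preceq KG$. By (A.5), both $\|t\|^2$ and $\|t'\|^2$ are at most $\delta(1-\kappa)/m$, so

$$(t-t')(t-t')^T\preceq(4\delta/m)(1-\kappa)I_p\preceq(4\delta/m)K(1-\kappa)G .$$

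In both cases, multiplying by $R$ on each side gives (3.5). If $A$ is singular, (3.5) is trivial.

iii) The number of trials is at most $\tau$, and $E\tau=2$. Step 1 and each trial use at most one call to the rule, $O(np^2)$ operations of linear algebra, and $O((q+1)^2)=O(p^4)$ operations to evaluate $P$ on the grid.

iv) Under the map $x\mapsto Mx+c$, the matrix $R$ becomes $ORM^T$ for some orthogonal $O$, and $Q$ becomes $QO^T$. Couple the two runs by replacing each $Q^*$ with $Q^*O^T$, which also has law $\pi$. Each $X^\circ$ then undergoes the same affine map. All roots and decisions agree, and the output becomes $(MT+c,MCM^T)$. QED

**Proof of Proposition 5.** i) The two bracketed fractions in (3.3) are $1/2$ and $16e$. Since $(16e)^2<2^{11}$ and $4\le2^{2p}$, (3.3) holds. If $m-p\ge n/4$, then $\log N\le d\log(e/\delta)$ gives $\log(1+x)=O(\delta\log(e/\delta)+p/n)$. This quantity is bounded by an absolute constant, so $x$ obeys a bound of the same order.

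ii) Let $\psi(K)=\log K-\delta\log(K-1)$. On $[1/\gamma,\infty)$ this function increases from $H$ to infinity, so $K_\delta$ is well defined. For $K>K_\delta$, take $L_1=\gamma K$. Taking logarithms in (3.3) and dividing by $n$ shows that (3.3) holds for large $n$ if

$$\gamma\log L_0+\delta\log\frac{\delta K}{K-1}>2H .$$

At $L_0=L_1$ the left side is $\psi(K)-H>2H$, so a slightly smaller $L_0$ works. Since $\psi(K)>\gamma\log K$, we have $K_\delta<e^{3H/\gamma}$.

As $\delta\to0$, $H\sim\delta\log(1/\delta)$. For each fixed $c>0$, $\psi(1+c\delta\log(1/\delta))\sim(c+1)\delta\log(1/\delta)$. These two relations and the monotonicity of $\psi$ give both expansions. QED

**Proof of Corollary 6.** i) Here $d=\lfloor(n-p-1)/2\rfloor$ and $m-d\ge p+1$. We recall the argument of Olive and Hawkins (2005) that the rule resists $d$ outliers. Fix $m$ cases in general position. Every $m$-set contains $p+1$ of them, so $\lambda_{\min}(S_J)$ is bounded below uniformly in $J$. The coordinatewise median and the $m$ cases nearest to it are bounded. By Remark 1b, the selected determinant is therefore bounded, and hence so is $\lambda_{\max}(S_{J(X)})$. The selected set contains a fixed case, so its mean is bounded too.

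With linear time selection of order statistics, the rule costs $O(np^2)$. Now apply Theorem 4.

ii) For large $n$ we have $s=p$, and all roots tend to $\gamma a$ in probability.

If $\gamma a>1/K$, then Step 2 is used with probability tending to one. Its summary has conditional law at most $2\nu$. Under $\nu$,

$$t=O_P(1/n),\qquad G=\frac{m-1}{n-1}\,[I_p+O_P(n^{-1/2})],$$

as is seen by standardizing a normal sample. Since $R=O_P(\sqrt n)$, (3.1) differs from the full sample classical estimator by $O_P(n^{-1/2})$.

If $\gamma a<1/K$, then with probability tending to one Step 1 is used with $r=p$ and $L=L_0$. In that case $C=L_0S_J$ and $T-\bar x=RWR^{-1}(\bar x_J-\bar x)$. The last expression is $O_P(n^{-1/2})$, because $\|W\|_{\rm op}\le1$ and the condition number of $R$ is $O_P(1)$. QED

**Proof of Theorem 7.** Exactness and the cost follow from Theorem 4. For the error bounds, express all quantities in coordinates in which $\mu=0$ and $\Sigma=I_p$. Put $\eta=\epsilon\log(1/\epsilon)$. All implied constants are absolute, and $\epsilon_0$ is taken sufficiently small.

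At most $k$ differences are contaminated, so Remark 1d gives $\|\hat\Sigma-I_p\|_{\rm op}=O(\eta)$ with probability at least $0.99$. Let $z_1,\dots,z_n$ be the sample before replacement. With probability at least $0.99$, for all unit vectors $v$ and all sets $D$ of at most $3k$ case numbers,

$$\Big|\sum_iv^Tz_i\Big|\le\epsilon n,\qquad \Big|\sum_i(v^Tz_i)^2-n\Big|\le\epsilon n,\qquad \sum_{i\in D}(v^Tz_i)^2=O(\eta n). \tag{A.6}$$

The first bound follows from $E\|\sum z_i\|^2=np$ and Markov's inequality. The others follow from Remark 1c, using $p\le k$ and a union bound over $\binom n{3k}=e^{O(\eta n)}$ sets. Condition on data and a pilot estimate for which these bounds hold.

Consider the current set $J$ at any stage, and any unit vector $v$. Put $y_i=v^Tx_i$, and let $\bar y$ be their mean over $J$. Let $n_c\ge n-3k$ be the number of unreplaced cases in $J$, and let $\bar y_c$ be their mean. Let $V_o$ be the sum of $(y_i-\bar y)^2$ over the replaced cases in $J$. By (A.6) and the Cauchy–Schwarz inequality,

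$$|\bar y_c|=O(\sqrt{\epsilon\eta}),\qquad n_c|\bar y-\bar y_c|\le\sqrt{kV_o}. \tag{A.7}$$

The unreplaced cases have sum of squares $n+O(\eta n)$ about $\bar y_c$. Therefore

$$v^TA_Jv=n+O(\eta n)+\omega V_o\quad\text{for some }\omega\in[1,\,1+k/n_c]. \tag{A.8}$$

Call $J$ *bad* if $\max_vv^TA_Jv/v^T\hat\Sigma v>n(1+c_1\eta)$, where $c_1$ is a large absolute constant. For a bad set and its maximizing unit vector $v$, (A.8) gives $V_o\ge c_1\eta n/4$. The $k$ highest scores sum to at least $V_o$. By (A.6) and (A.7), the unreplaced cases among them contribute at most

$$O(\eta n)+2k\bar y^2\le O(\eta n)+4(k/n_c)^2V_o\le V_o/4 .$$

So a deletion from a bad set removes a replaced case with conditional probability at least $3/4$.

Deletion cannot increase $A_J$ in the order $\preceq$. Hence if the final set is bad, all $2k$ deletions were made from bad sets, although at most $k$ of them removed replaced cases. By comparison with independent trials and Hoeffding's inequality, this has probability at most

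$$P\{{\rm Bin}(2k,3/4)\le k\}\le e^{-k/4}.$$

If the final set is not bad, then (A.8) gives $V_o=O(\eta n)$ for every unit $v$. By (A.7) and (A.8),

$$\|\bar x_J\|=O(\sqrt{\epsilon\eta}),\qquad \|S_J-I_p\|_{\rm op}=O(\eta).$$

Since $\delta=2\epsilon$ and $p/n\le\epsilon$, Proposition 5i gives $K-1=O(\eta)$. When $\kappa=1/K$, (3.5) shows that $\|C-S_J\|_{\rm op}=O(\eta)$ and

$$\|T-\bar x_J\|^2\le4\delta(K-1)\|S_J\|_{\rm op}=O(\epsilon\eta).$$

The total failure probability is at most $0.02+e^{-k/4}+1/N\le0.1$, because $k\ge1/\epsilon_0$. QED
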